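\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\cG}{\mathcal G}
\newcommand{\cN}{\mathcal N}
\newcommand{\cI}{\mathcal I}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{A Path-Packing Law for the Price of Limited Communication in Linear Quadratic Networked Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how much average cost a linear quadratic network can lose when each agent observes only a prescribed set of agents. Call a path of the plant graph hidden if one of its ends does not observe the other. Give a path of length $\ell$ the weight $\rho^{2\ell}$, and let $\Gamma$ be the largest weight per agent of a family of vertex-disjoint hidden paths. Here $\rho=a\gamma/(1+a\gamma)$, where $a$ bounds the coupling between agents and $\gamma$ bounds the disturbance gain. For bounded degrees, plant norms and local dimensions, we construct from local plant data a stabilizing static controller with loss $O(\Gamma\log^4(e/\Gamma))$. If $\gamma$ bounds the open-loop gain, this holds for every observation pattern. If $\gamma$ only bounds a gain attainable by centralized control, it holds for every pattern that contains a fixed number of hops. When $a+1/\gamma<1$, some plant in both classes forces a loss $\Omega(\Gamma/\log(e/\Gamma))$, even on nonlinear controllers with memory. Under these conditions the worst-case loss is therefore determined, up to logarithmic factors, separately for each graph and each pattern.
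\end{abstract}

\section{Introduction}
\IEEEPARstart{L}{arge} networked systems, such as power grids and vehicle formations, are run by agents that observe a small part of the state. Choosing who observes whom is a basic design decision. The networked linear quadratic regulator (LQR) is the standard model in which to ask what this choice costs.

Yan and Shen~\cite{yan} analyze a distributed policy gradient method for controllers that use $r$-hop neighborhoods. Assuming a decay property along the iterates, they bound the gap to the centralized optimum by terms that are exponentially small in the control and communication ranges. They relate the decay property to counts of walks on lines, cycles, trees and grids. They also point out that their bound stays positive when the ranges reach the diameter, and they leave open how the structure and the boundary of the graph should enter.

Behind this lies a broader question: \emph{given a graph and an arbitrary observation pattern, how much performance can be lost?} Three difficulties arise. First, the constrained optimum has no usable formula and need not be linear~\cite{wits}. Second, adding up decay bounds over the missing links fails when neighborhoods grow exponentially, and it ignores that many missing links may share a bottleneck. Third, the cost is an average over agents, whereas stability can be destroyed by a single mode. One controller has to be accurate in both senses.

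This paper answers the question in the worst case over plants, up to logarithmic factors. The answer is a weighted packing number $\Gamma$ of disjoint paths. Degrees, local dimensions, plant norms, the coupling $a$ and the disturbance gain $\gamma$ are assumed bounded, and no constant depends on the number of agents. The contributions are the following.

\begin{itemize}
\item \emph{A Controller for Each Graph and Pattern.} We construct a stabilizing static controller with loss $O(\Gamma\log^4(e/\Gamma))$. Each agent needs plant data only from the agents that it observes. The pattern is arbitrary when $\gamma$ bounds the open-loop gain. For plants that are only stabilizable, the pattern must contain $r_0$ hops for an explicit constant $r_0$, and a condition of this kind is necessary.
\item \emph{A Matching Lower Bound.} If $a+1/\gamma<1$, every graph and pattern admit a plant with loss $\Omega(\Gamma/\log(e/\Gamma))$. The bound covers nonlinear randomized policies that also know the entire past of the network.
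\item \emph{The Role of the Graph.} For $r$-hop control, $\Gamma$ vanishes exactly when $r$ reaches the diameter. Below the diameter, and up to factors polynomial in $r$, it equals $\rho^{2r}$ on lines, large grids and vertex-transitive graphs, where $\rho=a\gamma/(1+a\gamma)$. On complete $f$-ary trees it equals $\rho^{2r}f^{-r/2}$.
\item \emph{Distributed Learning.} For patterns that contain $r_0$ hops, local regression on $M$ independent Gaussian transitions gives the same upper bound with $\Gamma$ replaced by $\Gamma+O(\log n/M)$, where $n$ is the number of agents.
\end{itemize}

\noindent\textbf{Notation.} We write $\|\cdot\|$ for the Euclidean norm, the $\ell^2$ norm of a sequence and the induced operator norm, and $\|\cdot\|_F$ for the Frobenius norm. The block of $X$ for agents $i,j$ is $[X]_{ij}$. The set $\cN_i^r$ consists of the agents within distance $r$ of $i$. Paths are simple, and $|\pi|$ is the number of edges of a path $\pi$. The symbols $\lesssim$ and $\gtrsim$ hide positive constants that depend only on the parameters $a,\gamma,L,d,\Delta$ of Section~\ref{sec:prelim}.

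\section{Related Work}
We review work on learning and on spatial decay, and then compare it with our results.

\subsection{Learning-based Control}
Policy gradient finds the centralized LQR optimum~\cite{fazel}. Under a sparsity constraint, general guarantees concern stationary points~\cite{bu,li}. Global guarantees use additional structure such as quadratic invariance~\cite{rl,furieri}. Truncated $Q$-functions were developed for networked reinforcement learning in~\cite{qu} and carried over to LQR in~\cite{yan,olsson}.

\subsection{Locality of Optimal Controllers}
Spatial decay of optimal gains was studied for spatially invariant systems in~\cite{bamieh} and for spatially decaying operators in~\cite{motee}. Shin et al.~\cite{shin} prove entrywise exponential decay on finite graphs under uniform stabilizability and detectability. They deduce that truncation to $r$ hops is near-optimal on graphs of subexponential growth, and they note that regular trees are excluded. Zhang, Li and Li~\cite{zhang} allow exponentially decaying couplings, with a rate that depends on the network size. Zhou and Matias~\cite{zhou} obtain size-independent bounds on the loss per node for controllers with finite memory, again under subexponential growth. Worst-case losses caused by limited knowledge of the model are studied in~\cite{langbort}.

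\subsection{Comparison with Prior Work}
The closest results are~\cite{yan,shin,zhang,zhou}. They give upper bounds for architectures defined by a radius. We treat general patterns, need no growth condition beyond bounded degree, and give upper and lower bounds that agree on each individual graph. On the other hand, \cite{shin,zhang,zhou} allow coupled input matrices, while we keep the local actuation of~\cite{yan}. We do not analyze policy gradient iterates, although our lower bound applies to any controller that they produce.

Several tools are borrowed. Polynomial approximation of inverses of banded matrices goes back to~\cite{dms}. Space-time optimality systems are used in~\cite{shin}, and their duals in distributed predictive control~\cite{giselsson}. Chebyshev methods are paired with lower bounds on paths in distributed optimization~\cite{scaman}. The auxiliary variable in Appendix~\ref{app:hop} is modeled on the dilation of a contraction~\cite{halmos}, and our learning step is certainty equivalence~\cite{mania}. The main new step is to evaluate each order of a series for the optimal gain on a different cut of the plant, and to control the error by its rank.

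\section{Preliminaries and Background}\label{sec:prelim}
\subsection{Problem Formulation}
Let $\cG$ be an undirected graph on $n$ agents with degrees at most $\Delta$. Each agent has a state and an input of dimension at most $d$. A \emph{plant on} $\cG$ is a system
\begin{equation}\label{eq:plant}
x(t+1)=Ax(t)+Bu(t)+w(t),\qquad x(0)=0,
\end{equation}
in which $B$ is block diagonal and $[A]_{ij}=0$ for $j\notin\cN_i^1$. The noises $w(t)$ are independent $N(0,I)$ vectors. The cost per agent is
\[
C=\limsup_{T\to\infty}\frac1{nT}\sum_{t<T}\mathbb E\big(\|x(t)\|^2+\|u(t)\|^2\big).
\]
We write $C(K)$ for the cost of $u=-Kx$ and $C^*$ for the centralized optimum. The \emph{loss} is $C-C^*$.

Split $A=A^{\rm d}+A^{\rm c}$ into its block diagonal and off-diagonal parts. Fix $a,\gamma>0$ and $L\ge1$.

\begin{definition}
The class $\cP=\cP(a,\gamma,L)$ consists of the plants on $\cG$ with $\|B\|\le L$ that satisfy the following.
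\begin{itemize}
\item[(A1)] $\|A\|\le L$ and $\|A^{\rm c}\|\le a$.
\item[(A2)] For every deterministic $w\in\ell^2$ there is an input $u$ for which the solution of~\eqref{eq:plant} obeys $\|x\|^2+\|u\|^2\le\gamma^2\|w\|^2$.
\end{itemize}
The class $\cP^\circ\subset\cP$ consists of the plants for which (A2) holds with $u=0$.
\end{definition}

Every stabilizable plant satisfies (A2), with $\gamma$ equal to the $H_\infty$ norm from $w$ to $(x,u)$ under any stabilizing centralized gain. We do not assume the weak-coupling condition $a\gamma<1$. Throughout,
\begin{gather*}
\sigma=1/\gamma,\qquad \beta=a+\sigma,\qquad \rho=\frac a\beta=\frac{a\gamma}{1+a\gamma},\\
p=1+\gamma^2L^2,\qquad h=1+L^2p,\\
r_0=1+\big\lceil(1+a\gamma)\log\big(24p(1+a\gamma)\sqrt h\big)\big\rceil .
\end{gather*}

A \emph{pattern} $\cI$ assigns to each agent $i$ a set $\cI_i\ni i$ of agents that it observes. No symmetry is required. The static gains that respect it form the space
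\[
\cM(\cI)=\{K:[K]_{ij}=0\text{ whenever }j\notin\cI_i\}.
\]
The $r$-hop pattern of~\cite{yan} is $\cI_i=\cN_i^r$. For lower bounds we allow much more. A policy is \emph{admissible} if each $u_i(t)$ is a measurable function of $(x_j(t))_{j\in\cI_i}$, of all states and inputs of the network before time $t$, and of a shared random seed independent of the noise.

\begin{definition}[Packing Number]
A path in $\cG$ is \emph{hidden} if its ends can be named $i,j$ so that $j\notin\cI_i$. Define
\[
\Gamma=\Gamma(\cG,\cI)=\frac1n\max_{\mathcal F}\sum_{\pi\in\mathcal F}\rho^{2|\pi|},
\]
where $\mathcal F$ ranges over families of vertex-disjoint hidden paths.
\end{definition}

Such a family has at most $n/2$ members, so $0\le\Gamma\le1/2$.

\begin{remark}
Our upper bounds hold, with the same proofs, for any noise covariance $\Phi\preceq I$. They also cover the coupled positive definite costs of~\cite{yan}. Write the local state cost as $q\|x_i\|^2+\|G_ix_{\cN_i^1}\|^2$ with $q>0$, add the noiseless state $z_i(t+1)=G_ix_{\cN_i^1}(t)$, and rescale. This gives a plant of the above form, and the parameters then refer to that enlarged plant.
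\end{remark}

\subsection{Critical Concepts in LQR}
Applying (A2) to $w=(Ax_0,0,0,\dots)$ shows that the noiseless infinite-horizon cost from a state $x_0$ is at most $p\|x_0\|^2$. Hence the Riccati equation has a stabilizing solution $P$ with $I\preceq P\preceq pI$, and $C^*=\tr(P)/n$. Put
\[
H=I+B^\top PB,\qquad Y=(P^{-1}+BB^\top)^{-1}.
\]
The least value of $\|x\|^2+\|u\|^2$ in response to $w=(\xi,0,0,\dots)$ is $\xi^\top Y\xi$, so $Y\preceq\gamma^2I$. The Riccati equation and the optimal gain read
\begin{equation}\label{eq:ric}
P=I+A^\top YA,\qquad K^*=B^\top YA.
\end{equation}
Completing the square gives, for all vectors $x,u$,
\begin{multline}\label{eq:square}
\|x\|^2+\|u\|^2+(Ax+Bu)^\top P(Ax+Bu)\\
=x^\top Px+(u+K^*x)^\top H(u+K^*x).
\end{multline}
The next standard estimate separates the two kinds of accuracy that we need.

\begin{lemma}\label{lem:cost}
Let $(A,B)\in\cP$ and $h\|K-K^*\|^2\le1/2$. Then $K$ is stabilizing and
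\[
C(K)-C^*\le 2p^2h\,\|K-K^*\|_F^2/n .
\]
\end{lemma}
\begin{proof}
Let $F=A-BK$ and $\Theta=K-K^*$. By~\eqref{eq:square} and $\|H\|\le h$,
\[
P-F^\top PF=I+K^\top K-\Theta^\top H\Theta\succeq I/2 .
\]
Thus $\|F^t\|^2\le p(1-1/(2p))^t$, and the stationary state covariance $\Xi$ has norm at most $2p^2$. Multiplying the identity by $\Xi$ and taking traces gives $n(C(K)-C^*)=\tr(\Theta^\top H\Theta\,\Xi)$.
\end{proof}

\section{Main Results}
We first expand the optimal gain by the number of hops and show how to cut a plant. We then state the algorithm and the main theorem, prove it in steps, and extend it to unknown plants.

\subsection{Localized Gain Approximation}
\begin{proposition}[Hop Expansion]\label{prop:hop}
There are matrices $Z_\ell(A,B)$, $\ell\ge1$, defined for all plants satisfying (A1) and (A2), with the following properties. No bound on $\|B\|$ or on the input dimensions is needed.
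\begin{itemize}
\item[(a)] $YA=\sum_{\ell\ge1}Z_\ell(A,B)$ and $\|Z_\ell(A,B)\|\le6\gamma^2L\rho^{\ell-2}$.
\item[(b)] For a plant on a graph $\cG'$, block row $i$ of $Z_\ell$ is supported on the $\ell$-hop neighborhood of $i$ in $\cG'$. It depends only on the blocks of $A$ and $B$ indexed by that neighborhood.
\item[(c)] Let two such plants have the same $A^{\rm d}$. Suppose that $A-A'$ and $BB^\top-B'B'^\top$ vanish outside $\Omega\times\Omega$ for a set $\Omega$ of agents. Then
\[
\rank\big(Z_\ell(A,B)-Z_\ell(A',B')\big)\lesssim\ell^2|\Omega| .
\]
\end{itemize}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:hop}.
\end{proof}

To keep $Z_\ell$ inside a pattern, we will delete all edges at a set $S$ of agents. This alone could violate (A2), because a mode may be controlled only through $S$. We compensate with virtual actuators, which appear in the computation but are never applied.

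\begin{definition}[Cut Plant]
Let $S^+$ be $S$ together with its neighbors. Let $\Pi$ be the coordinate projection onto the agents outside $S$, let $\Pi^\perp=I-\Pi$, and let $\Pi^+$ be the projection onto $S^+$. Define
\[
A^S=A^{\rm d}+\Pi A^{\rm c}\Pi,\qquad B^S=[\,B\quad\beta\Pi^+\,].
\]
\end{definition}

\begin{lemma}\label{lem:cut}
If $(A,B)$ satisfies (A1) and (A2), then so does $(A^S,B^S)$, with the same $a,\gamma,L$.
\end{lemma}
\begin{proof}
Since $A^S=\Pi A\Pi+\Pi^\perp A^{\rm d}\Pi^\perp$, (A1) holds. Given $w$, let $(x,u)$ be a response of the original plant to $\Pi w$ as in (A2). Let $u'$ be $u$ with the inputs in $S$ set to zero, and put
\[
x'=\Pi x,\qquad v=\beta^{-1}\big(\Pi A^{\rm c}\Pi^\perp x-\Pi^\perp w\big).
\]
Then $v$ is supported on $S^+$, and
\[
x'(t+1)=A^Sx'(t)+Bu'(t)+\beta v(t)+w(t).
\]
The two terms of $v$ are orthogonal and $\beta\ge\max(a,\sigma)$. Hence $\|v\|^2\le\|\Pi^\perp x\|^2+\gamma^2\|\Pi^\perp w\|^2$, and
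\begin{align*}
\|x'\|^2+\|u'\|^2+\|v\|^2&\le\|x\|^2+\|u\|^2+\gamma^2\|\Pi^\perp w\|^2\\
&\le\gamma^2\|w\|^2.\qedhere
\end{align*}
\end{proof}

\subsection{Distributed Controller Synthesis}
Algorithm~\ref{alg} evaluates the term of order $\ell$ on a plant in which every hidden path of length at most $\ell$ has been cut. Its first stage uses only $\cG$ and $\cI$ and can be run offline.

\begin{algorithm}[t]
\caption{Synthesis by packing and cutting}\label{alg}
\begin{algorithmic}
\STATE \textbf{Parameters:} graph $\cG$, pattern $\cI$, bounds $a,\gamma,L$.
\STATE \emph{packing:} while possible, choose a shortest hidden path that is vertex-disjoint from those already chosen.
\FOR{$\ell=1,2,\dots$}
\STATE \emph{cutting:} let $S_\ell$ be the set of vertices on chosen paths of length at most $\ell$.
\STATE \emph{local evaluation:} each agent $i$ computes block row $i$ of $Z'_\ell=Z_\ell(A^{S_\ell},B^{S_\ell})$.
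\ENDFOR
\STATE \textbf{Output:} $K=B^\top\sum_{\ell\ge1}Z'_\ell$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $\cG$ be any graph with degrees at most $\Delta$, let $\cI$ be any pattern, and let $\Gamma=\Gamma(\cG,\cI)$.

(a) Suppose that $(A,B)\in\cP^\circ$, or that $(A,B)\in\cP$ and $\cN_i^{r_0}\subseteq\cI_i$ for all $i$. Then there is a stabilizing $K\in\cM(\cI)$ with
\begin{equation}\label{eq:upper}
C(K)-C^*\lesssim\Gamma\log^4(e/\Gamma).
\end{equation}
Block row $i$ of $K$ depends on the plant only through the blocks indexed by $\cI_i$.

(b) Suppose that $a+1/\gamma<1$. Then there is a plant in $\cP^\circ$, with scalar agents, on which every admissible policy has
\begin{equation}\label{eq:lower}
C-C^*\gtrsim\Gamma/\log(e/\Gamma).
\end{equation}
Both right-hand sides are read as $0$ when $\Gamma=0$.
\end{theorem}

The condition in (b) is compatible with every value of $a\gamma$, and hence with every $\rho\in(0,1)$. The proof has three steps.
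\begin{enumerate}
\item The output of Algorithm~\ref{alg} respects the pattern and is close to $K^*$ in operator norm.
\item Its error has small Frobenius norm, because each order of the error has small rank. This gives (a).
\item Every hidden path can carry a plant whose optimal gain links the two ends of the path. This gives (b).
\end{enumerate}

\subsection{Locality and Stability Guarantee}
The lengths of the chosen paths are nondecreasing. Therefore
\begin{equation}\label{eq:hit}
\text{every hidden path of length at most $\ell$ meets $S_\ell$.}
\end{equation}

\begin{lemma}\label{lem:op}
Let $(A,B)\in\cP$. The output $K$ of Algorithm~\ref{alg} lies in $\cM(\cI)$, and its block row $i$ depends only on plant blocks indexed by $\cI_i$. If $\cN_i^r\subseteq\cI_i$ for all $i$, then
\begin{equation}\label{eq:op}
\|K-K^*\|\le12p(1+a\gamma)\rho^{r-1}.
\end{equation}
For $r=r_0$ the right-hand side is at most $1/(2\sqrt h)$.
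\end{lemma}
\begin{proof}
By Lemma~\ref{lem:cut}, Proposition~\ref{prop:hop} applies to every cut plant. The $\ell$th one is a plant on the graph obtained by deleting all edges at $S_\ell$. If $j\ne i$ is within $\ell$ hops of $i$ in that graph, then a path of length at most $\ell$ joins them and avoids $S_\ell$. By~\eqref{eq:hit}, $j\in\cI_i$. Proposition~\ref{prop:hop}(b) now gives both locality claims, since $B$ is block diagonal.

By~\eqref{eq:ric} and Proposition~\ref{prop:hop}(a),
\begin{equation}\label{eq:err}
K-K^*=\sum_{\ell\ge1}\Theta_\ell,\qquad \|\Theta_\ell\|\le12p\,\rho^{\ell-2},
\end{equation}
where $\Theta_\ell=B^\top(Z'_\ell-Z_\ell(A,B))$. For $\ell\le r$ the set $S_\ell$ is empty, so $\Theta_\ell=0$. Summing over $\ell>r$ and using $1/(1-\rho)=1+a\gamma$ gives~\eqref{eq:op}. The last claim follows from $\rho\le e^{-1/(1+a\gamma)}$.
\end{proof}

By Lemma~\ref{lem:cost}, $r_0$ hops suffice for stability. In the class $\cP$, a range of order $a\gamma$ is also necessary.

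\begin{proposition}\label{prop:stab}
Let $a\le1$ and $L\ge2$. If some hidden path has length $m\le a\gamma/4$, then there is a plant in $\cP$ that no $K\in\cM(\cI)$ stabilizes.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:stab}.
\end{proof}

\subsection{Degradation Quantification}
\begin{lemma}\label{lem:frob}
Let $(A,B)\in\cP$. For every $\theta\in(0,1]$ with $\theta\ge\Gamma$, the output of Algorithm~\ref{alg} satisfies
\[
\|K-K^*\|_F^2\lesssim n\theta\log^4(e/\theta).
\]
\end{lemma}
\begin{proof}
Let $\Lambda\ge1$ be the least integer with $\rho^{2\Lambda}\le\theta$, so that $\Lambda\lesssim\log(e/\theta)$. We apply $\|X\|_F^2\le\rank(X)\|X\|^2$ to the terms of~\eqref{eq:err}. Every rank is at most $dn$, which gives
\[
\sum_{\ell>\Lambda}\|\Theta_\ell\|_F\lesssim\sqrt n\,\rho^\Lambda\le\sqrt{n\theta}.
\]
For $\ell\le\Lambda$, use Proposition~\ref{prop:hop}(c) with $\Omega=S_\ell^+$. Since $|S_\ell^+|\le(\Delta+1)|S_\ell|$, we get $\|\Theta_\ell\|_F\lesssim\ell\rho^\ell|S_\ell|^{1/2}$. By the Cauchy--Schwarz inequality,
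\[
\Big(\sum_{\ell\le\Lambda}\|\Theta_\ell\|_F\Big)^2\lesssim\Lambda^3\sum_{\ell\le\Lambda}\rho^{2\ell}|S_\ell| .
\]
A chosen path $\pi$ contributes $|\pi|+1$ vertices to $S_\ell$ when $\ell\ge|\pi|$, and none otherwise. The last sum is therefore at most
\[
\frac{\Lambda+1}{1-\rho^2}\sum_{\pi\text{ chosen}}\rho^{2|\pi|}\le\frac{(\Lambda+1)\,n\Gamma}{1-\rho^2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
If $\cN_i^{r_0}\subseteq\cI_i$ for all $i$, combine Lemmas~\ref{lem:cost}, \ref{lem:op} and~\ref{lem:frob} with $\theta=\Gamma$. If $\Gamma=0$, let $\theta\downarrow0$.

Now let $(A,B)\in\cP^\circ$ and let $\cI$ be arbitrary. Put $\Omega=\{i:\cN_i^{r_0}\not\subseteq\cI_i\}$. By~\eqref{eq:hit}, every agent of $\Omega$ is within $r_0$ hops of $S_{r_0}$. Hence
\[
|\Omega|\le(\Delta+1)^{r_0}|S_{r_0}|\le(\Delta+1)^{r_0}(r_0+1)\rho^{-2r_0}n\Gamma\lesssim n\Gamma .
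\]
Let $\tilde B$ be $B$ with the blocks in $\Omega$ set to zero. Then $(A,\tilde B)\in\cP^\circ$, because (A2) holds without any input. Let $\tilde\cI_i$ be the set of all agents for $i\in\Omega$, and $\tilde\cI_i=\cI_i$ otherwise. This pattern contains $r_0$ hops, and its packing number is at most $\Gamma$.

Run Algorithm~\ref{alg} on $(A,\tilde B)$ and $\tilde\cI$. The rows of the output $K$ in $\Omega$ vanish. So $K\in\cM(\cI)$, it has the stated dependence on the plant, and $BK=\tilde BK$. Let $\tilde P$ be the Riccati solution of $(A,\tilde B)$. The same three lemmas, with the same $\theta$, show that $K$ is stabilizing and
\[
C(K)-\tr(\tilde P)/n\lesssim\Gamma\log^4(e/\Gamma).
\]
Finally, by~\eqref{eq:ric},
\[
\tilde P-P=A^\top\sum_{\ell\ge1}\big(Z_\ell(A,\tilde B)-Z_\ell(A,B)\big).
\]
By Proposition~\ref{prop:hop}(a) and (c), the nuclear norm of this matrix is $\lesssim\sum_\ell\rho^\ell\ell^2|\Omega|\lesssim n\Gamma$. Thus $\tr(\tilde P)/n-C^*\lesssim\Gamma$.
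\end{proof}

\begin{remark}
The series in Algorithm~\ref{alg} may be stopped after $\max(r_0,\Lambda)$ terms. The later terms of~\eqref{eq:err} then become $-B^\top Z_\ell(A,B)$, and the proofs use only their norms.
\end{remark}

\subsection{A Matching Lower Bound}
Assume $a+1/\gamma<1$ and put $\alpha=1-\beta\in(0,1)$. Let $\mathcal F$ attain the maximum in the definition of $\Gamma$. We build a plant with scalar agents and $A^{\rm d}=\alpha I$.

Write each $\pi\in\mathcal F$ as $v_0,\dots,v_\ell$ with $v_\ell\notin\cI_{v_0}$, and let $m=\lceil\ell/2\rceil$. Direct all edges of $\pi$ toward $v_m$. For a directed edge $j\to i$, set $[A]_{ij}=a$ if $i\ne v_m$, and $[A]_{ij}=a/\sqrt2$ if $i=v_m$. Set $[B]_{v_0v_0}=b:=\sigma/2$. All other entries of $A^{\rm c}$ and $B$ are zero.

The rows of $A^{\rm c}$ have disjoint supports and norms at most $a$. Hence $\|A^{\rm c}\|\le a$ and $\|A\|\le1-\sigma$. With $u=0$ we have $\|x\|\le\|w\|/\sigma$, so the plant is in $\cP^\circ$.

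In this plant a disturbance at $v_\ell$ and an input at $v_0$ reach $v_m$ at about the same time. The centralized controller therefore reacts at once.

\begin{lemma}\label{lem:path}
For each path of $\mathcal F$, $\;|[K^*]_{v_0v_\ell}|\gtrsim\rho^\ell/\sqrt\ell$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:path}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
We may assume that $\Gamma>0$ and that the policy has finite cost. Summing~\eqref{eq:square} and using $H\succeq I$ gives
\begin{multline*}
\sum_{t<T}\mathbb E\big(\|x(t)\|^2+\|u(t)\|^2\big)+\mathbb E\,x(T)^\top Px(T)\\
\ge T\tr P+\sum_{t<T}\mathbb E\|u(t)+K^*x(t)\|^2 .
\end{multline*}
Since the cost is finite, $\mathbb E\|x(T)\|^2$ is bounded along a subsequence.

Fix $t\ge1$ and a path of $\mathcal F$. The information of $v_0$ at time $t$ does not involve $w_{v_\ell}(t-1)$. So coordinate $v_0$ of $u(t)+K^*x(t)$ equals $[K^*]_{v_0v_\ell}w_{v_\ell}(t-1)$ plus a variable independent of $w_{v_\ell}(t-1)$. Its second moment is at least $[K^*]_{v_0v_\ell}^2$. Different paths use different coordinates, so Lemma~\ref{lem:path} gives
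\[
C-C^*\gtrsim\frac1n\sum_{\pi\in\mathcal F}\frac{\rho^{2|\pi|}}{|\pi|}.
\]
Let $\Lambda\lesssim\log(e/\Gamma)$ be the least positive integer with $\rho^{2\Lambda}\le\Gamma$. There are at most $n/2$ paths, so those longer than $\Lambda$ contribute at most $\Gamma/2$ to $\Gamma$. The right-hand side is therefore at least $\Gamma/(2\Lambda)$.
\end{proof}

\begin{remark}
The packing stage of Algorithm~\ref{alg} estimates $\Gamma$ in polynomial time. By~\eqref{eq:hit}, each path of $\mathcal F$ of length at most $\Lambda$ meets a chosen path that is no longer. Each such chosen path meets at most $\Lambda+1$ paths of $\mathcal F$. So the weight per agent of the chosen paths lies between $\Gamma/(2\Lambda+2)$ and $\Gamma$.
\end{remark}

\subsection{Distributed Learning}
Suppose that the plant is unknown, but $a,\gamma,L$ are known. The network records $M$ independent transitions $(x,u,x^+)$ of~\eqref{eq:plant}. In each, $(x,u)$ is a centered Gaussian vector, independent of the noise, with a common covariance $\succeq\mu I$ for a known $\mu>0$. Independent stationary samples under a stabilizing linear-Gaussian policy, as in~\cite{yan}, are an example.

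Agent $j$ regresses $x_j^+$ on $(x_{\cN_j^1},u_j)$ by least squares and sends the result to the agents that observe it. Together the regressions define a plant $(\hat A,\hat B)$ on $\cG$.

\begin{theorem}\label{thm:learn}
Let $(A,B)\in\cP$ and $\cN_i^{r_0}\subseteq\cI_i$ for all $i$. There are constants $c_1,c_2,c_3$, depending only on $a,\gamma,L,d,\Delta,\mu$, with the following property. Let $\eta\in(0,1)$, and suppose that $\varepsilon:=\log(2n/\eta)/M\le1/c_1$. Run Algorithm~\ref{alg} on $(\hat A,\hat B)$ with the parameters
\begin{equation}\label{eq:par}
\big(a+2\delta,\ (\sigma-\delta)^{-1},\ L+\delta\big),\qquad\delta=c_2\sqrt\varepsilon .
\end{equation}
With probability at least $1-\eta$, the output $\hat K\in\cM(\cI)$ is stabilizing and
\[
C(\hat K)-C^*\le c_3\,\theta\log^4(e/\theta),\qquad\theta=\Gamma+\varepsilon .
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:learn}.
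\end{proof}

The sample size does not depend on the sizes of the sets $\cI_i$.

\section{Case Studies}
We now evaluate $\Gamma$ on connected graphs. Under the hypotheses of both parts of Theorem~\ref{thm:main}, each value is the worst-case loss up to logarithmic factors.

\subsection{Control Range and Graph Structure}
Let $\Gamma_r$ be the packing number of the $r$-hop pattern, and put $\omega=\rho^{2(r+1)}$. A hidden path exists exactly when $r$ is below the diameter. It has at least $r+2$ vertices, so every graph satisfies
\begin{equation}\label{eq:all}
\Gamma_r\le\omega/(r+2).
\end{equation}
Table~\ref{tab} covers the four graphs of~\cite{yan} and all vertex-transitive graphs.

\begin{table}[t]
\caption{Bounds on $\Gamma_r/\rho^{2(r+1)}$ for $r$ below the diameter.}\label{tab}
\centering
\renewcommand\arraystretch{1.5}
\begin{tabular}{c|c|c}
\hline
Graph & Lower bound & Upper bound\\\hline
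Line or cycle & $1/(2r+4)$ & $1/(r+2)$\\
Square grid of side $\ge r+2$ & $1/(2r+4)$ & $1/(r+2)$\\
Complete $f$-ary tree, $f\ge2$ & $\frac12f^{-\lceil(r+1)/2\rceil}$ & $f^{-\lceil(r+1)/2\rceil}$\\
Vertex-transitive & $1/(r+2)^2$ & $1/(r+2)$\\\hline
\end{tabular}
\end{table}

For the line, the cycle and each row of the grid, take as many disjoint segments of $r+2$ consecutive vertices as possible. They are hidden and cover at least half of the vertices.

For the tree, let $k=\lceil(r+1)/2\rceil$. Every hidden path contains a vertex of height at least $k$, and there are at most $nf^{-k}$ such vertices. Conversely, at least $nf^{-k}/2$ vertices have height exactly $k$. Their subtrees are disjoint, and each contains a path of length $r+1$.

For a vertex-transitive graph, suppose that a fraction $\varphi>0$ of the ordered pairs $(i,j)$ in one orbit of the automorphism group has $j\notin\cI_i$. Suppose also that these pairs are at distance at most $\ell$. Apply a uniformly random automorphism to a geodesic joining one such pair. The image is hidden with probability at least $\varphi$, and it meets $S_\ell$ with probability at most $(\ell+1)|S_\ell|/n$. By~\eqref{eq:hit}, $|S_\ell|\ge\varphi n/(\ell+1)$. Each path in $S_\ell$ has at most $\ell+1$ vertices, so
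\begin{equation}\label{eq:vt}
\Gamma\ge\varphi\rho^{2\ell}/(\ell+1)^2 .
\end{equation}
Taking $\ell=r+1$ and $\varphi=1$ gives the last row of the table.

Thus, at fixed $a$ and $\gamma$, no graph has a worse exponent than the line. The tree has a strictly better one, because most of its agents lie near the boundary and long paths must share the few high vertices.

\subsection{Other Communication Patterns}
\emph{Clusters.} Suppose that the agents are partitioned and each observes only its own cluster. Every hidden path contains an edge between clusters, and that edge is itself hidden. Hence $\Gamma=\rho^2\nu/n$, where $\nu$ is the size of a maximum matching among these edges. Theorem~\ref{thm:main} applies to this pattern in the class $\cP^\circ$.

\emph{Bottlenecks.} If all hidden paths have length at least $\ell$ and meet a set of $k$ agents, then $\Gamma\le k\rho^{2\ell}/n$, however many links are missing.

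\emph{Hop neighborhoods are nearly optimal under symmetry.} On a vertex-transitive graph, consider any pattern with $\sum_i|\cI_i|\le\frac12\sum_i|\cN_i^r|$. At least half of some orbit of pairs within distance $r$ is unobserved. By~\eqref{eq:all} and~\eqref{eq:vt}, $\Gamma\ge\Gamma_r/(2r+2)$. So no placement of half as many links improves on the exponent of $r$-hop control.

\section{Conclusions and Future Works}
Under the hypotheses of Theorem~\ref{thm:main}, the worst-case price of a communication pattern is a weighted packing number of the paths that the pattern hides, up to logarithmic factors. A static controller computed from local data attains it. The diameter, the boundary and the bottlenecks of the graph all enter through this one quantity.

Several questions remain. The two bounds differ by a factor $\log^5(e/\Gamma)$, and the constants depend on the degree. The lower bound is proved only for $a+1/\gamma<1$. The law describes the worst plant in a class, and a particular plant may lose much less. We also do not know whether model-free policy gradient from a general stabilizing controller attains the bound.

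\appendices
\section{Proof of the Hop Expansion}\label{app:hop}
\subsection{Reduction to a Finite Horizon}
Fix $T\ge1$ and let $J$ be the $T\times T$ lower shift matrix. For $v=(x(1),\dots,x(T),u(0),\dots,u(T-1))$, the dynamics~\eqref{eq:plant} read $Nv=(w(0),\dots,w(T-1))$, where $N=N_0-N_1$ and
\[
N_0=[\,I-J\otimes A^{\rm d}\quad -I\otimes B\,],\qquad N_1=[\,J\otimes A^{\rm c}\quad0\,].
\]
When coordinates are grouped by agent, $N_0$ is block diagonal. Also $\|N_1\|\le a$. By (A2), $Nv=w$ always has a solution with $\|v\|\le\gamma\|w\|$. Hence $NN^\top\succeq\sigma^2I$.

Let $E\xi=(\xi,0,\dots,0)$ and $Y^{(T)}=E^\top(NN^\top)^{-1}E$. Then $\xi^\top Y^{(T)}\xi$ is the minimum of $\|v\|^2$ subject to $Nv=E\xi$. In particular $Y^{(T)}\preceq Y$.

For the minimizer, put
\[
R_t=\sum_{s=t}^T\|x(s)\|^2+\sum_{s=t}^{T-1}\|u(s)\|^2,\qquad1\le t\le T.
\]
Optimality gives $R_t\le x(t)^\top Px(t)\le p\|x(t)\|^2$. Therefore $R_{t+1}\le R_t-\|x(t)\|^2\le(1-1/p)R_t$, and $\|x(T)\|^2\le(1-1/p)^{T-1}\gamma^2\|\xi\|^2$. Continuing with $K^*$ from time $T$ adds at most $(p-1)\|x(T)\|^2$ to the cost. Thus
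\begin{equation}\label{eq:hor}
\|Y-Y^{(T)}\|\le\gamma^2p\,e^{-T/p}.
\end{equation}

\subsection{A Well-Conditioned Dilation}
Define
\begin{align*}
W&=N_0N_0^\top+a\beta I,\qquad D=a^2I-N_1N_1^\top\succeq0,\\
V&=N_0N_0^\top+a^2I-N_0N_1^\top-N_1N_0^\top .
\end{align*}
Then $V-D=NN^\top$. Consider the symmetric matrix
\[
X=\begin{bmatrix}W^{-1/2}VW^{-1/2}&-W^{-1/2}D^{1/2}\\-D^{1/2}W^{-1/2}&I\end{bmatrix}.
\]
We claim that
\begin{equation}\label{eq:spec}
\frac{(1-\rho)^2}{1+\rho}I\preceq X\preceq(1+\rho)I .
\end{equation}
Given $y,z$, let $g=(N_0^\top y,z)$ and $g'=(N_1^\top y,D^{1/2}y)$, so that $\|g'\|=a\|y\|$. The vector $(W^{1/2}y,z)$ has squared norm $\|g\|^2+a\beta\|y\|^2$. The quadratic form of $X$ at this vector is
\[
s^2:=\|N^\top y\|^2+\|z-D^{1/2}y\|^2=\|g-g'\|^2 .
\]
The Cauchy--Schwarz inequality gives
\[
s^2\le(\|g\|+a\|y\|)^2\le(1+a/\beta)\big(\|g\|^2+a\beta\|y\|^2\big).
\]
In the other direction, $\|y\|\le s/\sigma$ and $\|g\|\le s+a\|y\|\le\beta s/\sigma$. Hence
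\[
\|g\|^2+a\beta\|y\|^2\le\frac{\beta^2+a\beta}{\sigma^2}\,s^2=\frac{1+\rho}{(1-\rho)^2}\,s^2 .
\]
This proves~\eqref{eq:spec}. Write $(\cdot)_{\rm ul}$ for the upper left block. Taking a Schur complement,
\[
(NN^\top)^{-1}=W^{-1/2}(X^{-1})_{\rm ul}W^{-1/2}.
\]

\subsection{Definition of the Terms and Proof of (a)}
The map $\phi(\lambda)=(1+\rho^2-(1+\rho)\lambda)/(2\rho)$ sends the interval in~\eqref{eq:spec} onto $[-1,1]$. Let $\tau_k$ be the Chebyshev polynomials of the first kind. On that interval, their generating function gives
\[
\frac1\lambda=\frac1{1-\rho}\Big(1+2\sum_{k\ge1}\rho^k\tau_k(\phi(\lambda))\Big).
\]
Let $q_\ell$ be the polynomial obtained by keeping the terms with $k\le\ell-1$. Its error is at most $2\rho^\ell/(1-\rho)^2$.

Using the horizon $T_\ell=\lceil p\log(p\rho^{-\ell})\rceil\lesssim\ell$, define
\[
Y_\ell=E^\top W^{-1/2}\big(q_\ell(X)\big)_{\rm ul}W^{-1/2}E,\qquad Y_0=0,
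\]
and set $Z_\ell(A,B)=(Y_\ell-Y_{\ell-1})A$. We have $\|W^{-1}\|\le1/(a\beta)$ and $1-\rho=\sigma/\beta$. Together with~\eqref{eq:hor}, this gives
\[
\|Y_\ell-Y\|\le2\gamma^2\rho^{\ell-1}+\gamma^2\rho^\ell\le3\gamma^2\rho^{\ell-1}.
\]
The last bound also holds for $\ell=0$. Part (a) follows.

\subsection{Proof of (b)}
We remove the square root of $D$. Let
\[
U=\begin{bmatrix}W^{-1}V&-W^{-1}\\-D&I\end{bmatrix},\qquad G=\begin{bmatrix}W^{-1/2}&0\\0&D^{1/2}\end{bmatrix}.
\]
Direct multiplication gives $UG=GX$. Hence $q_\ell(U)G=Gq_\ell(X)$, and
\begin{equation}\label{eq:poly}
Y_\ell=E^\top\big(q_\ell(U)\big)_{\rm ul}W^{-1}E .
\end{equation}

Say that a matrix has \emph{order at most $k$} if it is a sum of products with at most $k$ factors from $N_1,N_1^\top,A^{\rm c}$, all other factors being block diagonal with blocks that depend only on the corresponding agent. Then $W^{-1}$, $V$ and $D$ have orders at most $0$, $1$ and $2$.

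Let $(y_k,z_k)$ be the first block column of $U^k$, so that $(y_0,z_0)=(I,0)$ and
\[
y_{k+1}=W^{-1}(Vy_k-z_k),\qquad z_{k+1}=z_k-Dy_k .
\]
By induction, $y_k$ has order at most $k$ and $z_k$ has order at most $k+1$. Since $\deg q_\ell\le\ell-1$, the matrix $Z_\ell$ has order at most $\ell$. Its block row $i$ is thus a sum over walks from $i$ with at most $\ell$ edges, and each summand involves only blocks along its walk. This proves (b).

\subsection{Proof of (c)}
Use the horizon $T_\ell$ for both plants, and let $k=T_\ell d|\Omega|$. The matrices $W,V,D$ depend on $B$ only through $BB^\top$. The differences $W-W'$ and $V-V'$ vanish outside $\Omega\times\Omega$, and $W,W'$ are block diagonal. So the upper block row of $U-U'$ has rank at most $k$. The difference of the two matrices $J\otimes A^{\rm c}$ has rank at most $k$, so $\rank(D-D')\le2k$. Therefore $\rank(U-U')\le3k$.

By the identity
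\[
U^j-U'^j=\sum_{i<j}U^i(U-U')U'^{\,j-1-i},
\]
the range of $q_\ell(U)-q_\ell(U')$ lies in the sum of the spaces $U^i\,\mathrm{range}(U-U')$ with $0\le i\le\ell-2$. Its dimension is at most $3k(\ell-1)$. The factors $W^{-1}$ and $A$ each change by a matrix of rank at most $k$. By~\eqref{eq:poly}, $\rank(Y_\ell A-Y'_\ell A')\le3k\ell$. Adding the same bound for $\ell-1$ gives
\[
\rank\big(Z_\ell(A,B)-Z_\ell(A',B')\big)\le6\ell T_\ell d|\Omega|\lesssim\ell^2|\Omega| .
\]

\section{Proofs of the Remaining Statements}
\subsection{Proof of Proposition~\ref{prop:stab}}\label{app:stab}
Label the path $0,\dots,m$ with $m\notin\cI_0$, and use scalar agents. Set $[A]_{jj}=1-a$ for $j<m$ and $[A]_{mm}=1$. Set $[A]_{j,j-1}=a$ for $0<j<m$, $[A]_{m,m-1}=a/\sqrt m$, and $[B]_{00}=1$. All other entries are zero, so (A1) holds. Every $K\in\cM(\cI)$ has $[K]_{0m}=0$. Hence $A-BK$ fixes the $m$th coordinate vector and is not stable.

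It remains to check (A2). Agents off the path have gain $1\le\gamma$. On the path, choose
\[
u_0(t)=-\sum_{j<m}w_j(t)-\sqrt m\,w_m(t),
\]
so that $\|u\|\le\sqrt{2m}\,\|w\|$. The quantity $\sum_{j<m}x_j+\sqrt m\,x_m$ then stays zero, which gives $\|x_m\|^2\le\sum_{j<m}\|x_j\|^2$. For $k\le j<m$, the impulse response from agent $k$ to $x_j$ is nonnegative with sum $1/a$. Thus $\|x_j\|\le(1+\sqrt2)\sqrt m\,\|w\|/a$. The squared gain on the path is at most
\[
2(1+\sqrt2)^2m^2/a^2+2m\le16m^2/a^2\le\gamma^2 .
\]

\subsection{Proof of Lemma~\ref{lem:path}}\label{app:path}
The plant decouples over the paths. Consider one path without noise, started from the unit state at $v_\ell$. Let $u\in\ell^2$ be the optimal input at $v_0$, so that $u(0)=-[K^*]_{v_0v_\ell}$.

Call a random variable \emph{geometric} if it equals $t\ge1$ with probability $\beta\alpha^{t-1}$. An edge of weight $a$ multiplies a signal by $\rho$ and convolves it with this law. The input reaches only $v_0,\dots,v_m$. Its impulse response $g_j$ at $v_j$ is nonnegative, with sum at most $b\rho^j/\beta$. Among these agents, only $v_m$ has a nonzero free response, which we call $\bar x$.

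Let $\zeta$ and $\zeta'$ be independent sums of $m+1$ and $\ell-m+1$ independent geometric variables. Then
\[
g_m(t)=\frac{b\rho^m}{\sqrt2\beta}\Pr(\zeta=t),\quad
\bar x(t)=\frac{\chi\rho^{\ell-m}}{\beta}\Pr(\zeta'=t+1),
\]
where $\chi=1$ if $\ell=1$ and $\chi=1/\sqrt2$ otherwise.

Let $G_j$ be convolution with $g_j$ on sequences indexed by $t\ge0$. The normal equations of the control problem are
\begin{equation}\label{eq:normal}
u+\sum_{j\le m}G_j^\top G_ju=-\psi,\qquad\psi=G_m^\top\bar x,
\end{equation}
and
\[
\psi(s)=\frac{b\chi\rho^\ell}{\sqrt2\beta^2}\Pr(\zeta'-\zeta=s+1),\qquad s\ge0 .
\]

Put $k=\ell-m+1\le\ell$, and let $\xi_k$ be a sum of $k$ independent differences of two independent geometric variables. The law of $\xi_k$ is symmetric and log-concave, hence nonincreasing on the nonnegative integers. For even $\ell$, the variable $\zeta'-\zeta$ has the law of $\xi_k$. For odd $\ell$, it has the law of $\xi_k$ minus an independent geometric variable. In both cases $\psi$ is nonnegative and nonincreasing, so $\|\psi\|_\infty=\psi(0)$.

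In both cases we also have $\Pr(\zeta'-\zeta=1)\ge\beta\Pr(\xi_k=2)$. The last probability is positive for every $k$, because $\alpha>0$. By the local central limit theorem, $\sqrt k\Pr(\xi_k=2)$ has a positive limit. Hence $\psi(0)\gtrsim\rho^\ell/\sqrt\ell$.

On $\ell^\infty$, the operator $\sum_jG_j^\top G_j$ has norm at most
\[
\frac{b^2}{\beta^2(1-\rho^2)}\le\frac{b^2}{\sigma^2}=\frac14 .
\]
By~\eqref{eq:normal}, $\|u\|_\infty\le\frac43\psi(0)$. Therefore $|u(0)|\ge\psi(0)-\frac14\|u\|_\infty\ge\frac23\psi(0)$.

\subsection{Proof of Theorem~\ref{thm:learn}}\label{app:learn}
In this proof, hidden constants may also depend on $\mu$. We use the following bound~\cite{ds}. A $k\times l$ standard Gaussian matrix has norm at most $\sqrt k+\sqrt l+t$ and, if $k\ge l$, least singular value at least $\sqrt k-\sqrt l-t$. Each statement holds with probability at least $1-e^{-t^2/2}$.

Take $t^2=2\log(2n/\eta)$. Each regression has at most $(\Delta+2)d$ regressors. For large $c_1$, a union bound shows that the following hold for all agents with probability at least $1-\eta$. The regressor matrix has least singular value at least $\sqrt{\mu M}/2$. The projection of the noise matrix onto its column space has norm $\lesssim t$. On this event, each block row of $[\hat A-A\ \ \hat B-B]$ has norm $\lesssim\sqrt\varepsilon$. Each local state enters at most $\Delta+1$ rows. So the whole matrix has norm at most $\delta$ for a suitable $c_2$. We then increase $c_1$ so that $\delta$ is small and $\theta\le1$.

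Let $N$ now be the operator of Appendix~\ref{app:hop} with $T=\infty$. Condition (A2) is equivalent to $NN^\top\succeq\sigma^2I$, and $Y=E^\top(NN^\top)^{-1}E$. We have $\|\hat N-N\|\le\delta$ and $\|\hat A^{\rm c}-A^{\rm c}\|\le2\delta$. Hence $(\hat A,\hat B)$ belongs to the class with the parameters~\eqref{eq:par}. The resolvent identity gives $\|\hat Y-Y\|\lesssim\delta$. By~\eqref{eq:ric}, the optimal gain $\hat K^*$ of the estimated plant satisfies $\|\hat K^*-K^*\|\lesssim\delta$.

Let $\hat\rho\ge\rho$ be the value of $\rho$ for the parameters~\eqref{eq:par}. For all $\ell$,
\[
\hat\rho^{\,\ell}-\rho^\ell\le(\hat\rho-\rho)/(1-\hat\rho)\lesssim\delta .
\]
So the packing number computed with $\hat\rho$ is $\lesssim\Gamma+\delta^2\lesssim\theta$. The constants in the proof of Lemma~\ref{lem:frob} stay bounded as $\delta\to0$. That lemma therefore gives
\[
\|\hat K-K^*\|_F^2\le2\|\hat K-\hat K^*\|_F^2+2dn\|\hat K^*-K^*\|^2\lesssim n\theta\log^4(e/\theta).
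\]
With $r=r_0$ fixed, the right-hand side of~\eqref{eq:op} is continuous in the parameters. It is at most $1/(2\sqrt h)$ at $\delta=0$. Hence $\|\hat K-K^*\|\le1/\sqrt{2h}$ for small $\delta$, and Lemma~\ref{lem:cost} completes the proof.

\end{document}
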